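# A Short Proof That Decentralized Control of Markov Decision Processes Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernstein, Givan, Immerman and Zilberstein proved that decentralized control of a Markov decision process is NEXP-complete for every fixed number of agents greater than one, when the horizon is less than the number of states. This holds even if the agents' current observations jointly determine the state. We give a short proof of their theorem, starting as they do from exponential tiling. Two agents watch complementary parts of a fixed 32-state Markov chain that they cannot influence, and the chain spells out a pair of equal or neighboring grid locations. Only the action sets, the rewards and the horizon depend on the tiling instance, along with some unreachable states added to meet the bound on the horizon.

## 1 Introduction

The complexity of planning in a Markov decision process (MDP) depends on what the controller can see. For horizons less than the number of states, the problem is P-complete when the state is visible. It is PSPACE-complete for the partially-observable model, or POMDP (Papadimitriou & Tsitsiklis, 1987). In a team of robots or a communication network, control is divided among several agents, each acting on its own observations. The resulting model is called a DEC-POMDP. It is called a DEC-MDP if the agents could always identify the state by pooling their latest observations, a property known as *joint observability*.

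Bernstein, Zilberstein and Immerman (2000) proved NEXP-completeness for DEC-POMDPs with two agents and for DEC-MDPs with three. Their reduction sends each of two agents a location in a large grid, asks each for a tile, and checks that the answers fit together. It stores the relative position of the locations in a part of the state that neither agent sees, so it left the two-agent DEC-MDP open. Bernstein, Givan, Immerman and Zilberstein (2002) settled that case with a five-phase process. The agents commit to their tiles and then repeat their locations back, while secret spot checks keep them honest. The correctness proof takes seven lemmas and three appendices. Later work has treated approximation (Rabinovich, Goldman & Rosenschein, 2003) and restricted models (Allen & Zilberstein, 2009), but we know of no substantially shorter proof for the two-agent DEC-MDP.

How much of this machinery does joint observability really require? We show that it is enough to change how the locations are drawn. We generate only pairs that are equal or neighboring, and we send them most significant bit first. The latest bits then determine the relative position, while each agent's history records nothing except its own location. The phases, the repetition and the spot checks all disappear, and so do the automata that compare the two locations in both earlier proofs. What remains to be verified is one short induction on binary expansions.

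Several ingredients are borrowed. The use of tiling, the bitwise delivery of locations, the reading of a policy as a tiling and the four tests in our reward function all come from Bernstein et al. (2000). Checking isolated agents against each other goes back to work on multiple-person games and two-prover proofs (Peterson & Reif, 1979; Babai, Fortnow & Lund, 1991). Berwanger and van den Bogaard (2015) use a related device to characterize context-sensitive languages: a walk in a finite graph shows two passive players equal or adjacent rows of a tiling. Recognizing a grid direction from the residues of the coordinates is folklore. Our contribution is the chain of Section 5 and the observation that it makes the reduction jointly observable.

Sections 2 and 3 fix terminology. Section 4 defines the decentralized problems and proves the upper bound. Section 5 proves the lower bound, and Section 6 discusses it.

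## 2 Computational Complexity

NEXP is the class of decision problems that a nondeterministic Turing machine can solve in time $2^{N^{O(1)}}$ on inputs of length $N$. Hardness and completeness refer to polynomial-time many-one reductions. The only outside result needed for the main theorem is the NEXP-hardness of tiling, stated in Section 5.1.

## 3 Centralized Models

Our models are those of Bernstein et al. (2002). A *POMDP* is a tuple $\langle S,A,P,R,\Omega,O,T,K\rangle$ with the following parts.

- $S$, $A$ and $\Omega$ are finite sets of states, actions and observations. One state $s_0$ is initial.
- $P$, $O$ and $R$ are explicit tables of rationals, giving transition probabilities, observation probabilities and rewards.
- The horizon $T$ is a positive integer with $T<|S|$, and the threshold $K$ is rational.

A *policy* $\delta$ maps observation sequences to actions. At each time $t=0,\dots,T-1$, the controller takes the action $a=\delta(o_1\cdots o_t)$. The next state $s_{t+1}$ is drawn with probability $P(s_t,a,s_{t+1})$, the next observation $o_{t+1}$ is drawn with probability $O(s_t,a,s_{t+1},o_{t+1})$, and the reward $R(s_t,a,s_{t+1})$ is earned. The *value* of $\delta$ is the expected sum of these $T$ rewards.

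A POMDP is an *MDP* if there is a map $J:\Omega\to S$ such that $O(s,a,s',o)>0$ implies $J(o)=s'$.

## 4 Decentralized Models

An $m$-agent *DEC-POMDP* is a POMDP with $A=A_1\times\dots\times A_m$ and $\Omega=\Omega_1\times\dots\times\Omega_m$. Agent $i$ sees the $i$th component of each observation and chooses the $i$th component of each action. Thus a *joint policy* is a tuple $\langle\delta_1,\dots,\delta_m\rangle$ of maps $\delta_i:\Omega_i^*\to A_i$. The DEC-POMDP is a *DEC-MDP* if a map $J$ as above exists, that is, if the current tuple of observations determines the current state.

The problems DEC-POMDP$_m$ and DEC-MDP$_m$ ask whether a given $m$-agent instance has a joint policy of value at least $K$. The second problem is a special case of the first.

**Theorem 1.** *For each fixed $m\ge2$, DEC-POMDP$_m$ belongs to NEXP.*

**Proof.** Let $N$ be the input length, so that $T<|S|\le N$. Guess each $\delta_i$ on the exponentially many histories of length less than $T$. There are $(|S||\Omega|)^T\le N^N$ sequences $s_1,o_1,\dots,s_T,o_T$. For each, multiply its probability under the guessed policy by its total reward. Accept if these products sum to at least $K$.

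If $\Delta$ is the product of all denominators in the input, every term can be written over $\Delta^{2T+1}$ with a numerator of polynomial length. The sum can therefore be computed exactly in exponential time. ∎

## 5 Two-Agent DEC-MDPs Are NEXP-Hard

We state the tiling problem, explain the idea of the reduction, define the process and prove it correct. The main theorem closes the section.

### 5.1 The TILING Problem

An instance of TILING consists of a finite set $L$ of tile types, a distinguished type $\tau_0\in L$, relations $H,V\subseteq L\times L$, and a positive integer $n$ in binary. A map $f:\{0,\dots,n-1\}^2\to L$ is a *consistent tiling* if

$$f(0,0)=\tau_0,\qquad \big(f(x,y),f(x+1,y)\big)\in H,\qquad \big(f(x,y),f(x,y+1)\big)\in V$$

whenever the locations involved lie in the grid. Deciding whether one exists is NEXP-complete (Lewis, 1978; Papadimitriou, 1994, p. 501).

Like Bernstein et al., we work with $n=2^k$. This case is itself a standard NEXP-complete problem; see Cantone and Ursino (2026, Section 2.3) for the exact statement and further references. For readers who prefer to start from arbitrary $n$, Appendix A gives the small change required.

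Fix an instance, and write

$$G_t=\{0,\dots,2^t-1\}^2,\qquad B=\{0,1\}^2,\qquad \mathbf 0=(0,0).$$

The grid to be tiled is $G_k$. The symbols $+$ and $-$ denote operations in $\mathbb Z^2$, and $\oplus$ denotes coordinatewise addition modulo 2. The bracket $[E]$ is 1 if $E$ holds and 0 otherwise.

### 5.2 Overview of the Reduction

Consider a single coordinate. We want to send a number $x$ to agent 1 and either $x$ or $x+1$ to agent 2. Read from the most significant end, the numerals for $x$ and $x+1$ agree for a while, then show the pair of bits $(0,1)$, and show $(1,0)$ from there on. An example is $10011$ and $10100$. The pairs of bits that may come next therefore depend only on the current pair:

| Current pair | Possible next pairs |
|---|---|
| $(0,0)$ or $(1,1)$ | $(0,0)$, $(1,1)$, $(0,1)$ |
| $(0,1)$ or $(1,0)$ | $(1,0)$ |

Moreover, the numbers sent so far are equal exactly when the current bits are equal. So the current pair can serve as the entire state, with each agent seeing one half of it.

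We run one copy of this chain for each coordinate, and add a flag recording whether agent 1 has received only zeros. At time $t$ the agents hold two locations in $G_t$. They name tiles for these locations and are penalized if the tiles do not fit. A consistent tiling of $G_k$ restricts to one of each smaller $G_t$, so we can apply the same test at every step, and the process needs no clock.

### 5.3 Formal Presentation of the Reduction

#### 5.3.1 States and Observations

The states are the 32 triples $(u,z,v)\in B\times\{0,1\}\times B$, and $s_0=(\mathbf 0,1,\mathbf 0)$. When the process enters $(u,z,v)$, agent 1 observes $(u,z)$ and agent 2 observes $v$. The two observations together are the state, so the process is jointly observable.

#### 5.3.2 Actions and Transitions

Let $A_1=A_2=L$. Whatever the actions, the process moves from $(u,z,v)$ to a state chosen uniformly among those $(u',z',v')$ that satisfy

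$$2(u\oplus v)+v'-u'\in B \tag{1}$$

and

$$z'=z\cdot[u'=\mathbf 0]. \tag{2}$$

Such a state exists, since $u'=u\oplus v$ and $v'=\mathbf 0$ satisfy (1). Condition (1) is the table above, applied to each coordinate.

#### 5.3.3 Rewards

The reward for actions $a_1,a_2$ in state $(u,z,v)$ is 0 if all four of the following tests are passed, and $-1$ otherwise.

- **(a)** If $u\oplus v=(0,0)$, then $a_1=a_2$.
- **(b)** If $u\oplus v=(1,0)$, then $(a_1,a_2)\in H$.
- **(c)** If $u\oplus v=(0,1)$, then $(a_1,a_2)\in V$.
- **(d)** If $z=1$, then $a_1=\tau_0$.

#### 5.3.4 Threshold and Horizon

Set $K=0$ and $T=k+1$, so that the agents act at times $0,\dots,k$. To meet the requirement $T<|S|$, add $T$ unreachable absorbing states with reward 0. Each is announced to both agents by its own new observation symbol. This preserves joint observability and the value of every policy.

The resulting DEC-MDP can be written down in time polynomial in $k$ and $|L|$.

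### 5.4 Formal Correctness Argument

**Definition.** A *run of length $t$* is a sequence of states $s_j=(u_j,z_j,v_j)$, $0\le j\le t$, that starts at $s_0$ and uses only transitions of positive probability. It *spells* the pair $(p,q)\in G_t\times G_t$ given by

$$p=\sum_{j=1}^t2^{t-j}u_j,\qquad q=\sum_{j=1}^t2^{t-j}v_j .$$

Transitions ignore the actions, so every run has positive probability under every joint policy. By (2), $z_j=1$ exactly when $u_1,\dots,u_j$ are all $\mathbf 0$. Hence a run that spells $(p,q)$ ends in the state

$$\big(p\bmod 2,\ [p=\mathbf 0],\ q\bmod 2\big). \tag{3}$$

**Lemma 1.** *Let $p,q\in G_t$. Some run of length $t$ spells $(p,q)$ if and only if $q-p\in B$. In that case its last state $(u,z,v)$ satisfies $u\oplus v=q-p$.*

**Proof.** If a run spells $(p,q)$ and $q-p\in B$, then by (3) the vectors $u\oplus v$ and $q-p$ are congruent modulo 2. Both lie in $B$, so they are equal.

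We prove the equivalence by induction on $t$. For $t=0$ the only pair is $(\mathbf 0,\mathbf 0)$, and both sides hold. Any pair of locations in $G_{t+1}$ can be written uniquely as $p'=2p+u'$, $q'=2q+v'$, with $p,q\in G_t$ and $u',v'\in B$. Then

$$q'-p'=2(q-p)+v'-u'. \tag{4}$$

A run of length $t+1$ spells $(p',q')$ exactly when its first $t$ steps spell $(p,q)$ and its last step produces $u'$ and $v'$. There are two cases.

- Suppose $q-p\in B$. Then a run spells $(p,q)$, and its last state has $u\oplus v=q-p$. By (4), the condition (1) for extending it with $u',v'$ says precisely that $q'-p'\in B$.
- Suppose $q-p\notin B$. Then no run spells $(p,q)$, so none spells $(p',q')$. Some coordinate of $q-p$ is at most $-1$ or at least $2$. By (4), the same coordinate of $q'-p'$ is at most $-1$ or at least $3$, so $q'-p'\notin B$. ∎

Now consider what the agents see along a run of length $t$ that spells $(p,q)$. Agent 2 sees $v_1,\dots,v_t$, the binary digits of $q$. Agent 1 sees $u_1,\dots,u_t$, the binary digits of $p$, together with flags that are functions of those digits. Each agent's history thus determines, and is determined by, the time and its own location. By Lemma 1 with $p=q$, every location in $G_t$ occurs for each agent.

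**Definition.** Given a joint policy, let $f_i^t:G_t\to L$ map each location to the action that agent $i$ takes at time $t$ when it holds that location.

By the preceding paragraph these maps are well defined, and every family of maps $f_i^t:G_t\to L$ arises from some joint policy.

**Lemma 2.** *The expected reward at time $t$ is zero if and only if $f_1^t=f_2^t$ and this map is a consistent tiling of $G_t$.*

**Proof.** No reward is positive, so the expectation is zero exactly when all four tests are passed at the end of every run of length $t$. By Lemma 1, these runs spell exactly the pairs $p,q\in G_t$ with $q-p\in B$. At the end of such a run,

$$u\oplus v=q-p,\qquad z=[p=\mathbf 0],\qquad a_1=f_1^t(p),\qquad a_2=f_2^t(q).$$

Test (a) is therefore always passed if and only if $f_1^t=f_2^t$. Given this equality, tests (b), (c) and (d) are always passed if and only if the common map satisfies the horizontal, vertical and origin constraints, respectively. ∎

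**Theorem 2.** *DEC-MDP$_2$ is NEXP-hard.*

**Proof.** Suppose a joint policy has value at least 0. Since no reward is positive, its expected reward at time $k$ is zero. By Lemma 2, $f_1^k$ is a consistent tiling of $G_k$.

Conversely, let $f$ be a consistent tiling of $G_k$. For each $t\le k$, take both $f_1^t$ and $f_2^t$ to be the restriction of $f$ to $G_t$. These restrictions are consistent, so by Lemma 2 the resulting joint policy has value 0. ∎

**Corollary 1** (Bernstein et al., 2002). *For each fixed $m\ge2$, with the horizon less than the number of states, DEC-MDP$_m$ and DEC-POMDP$_m$ are NEXP-complete.*

**Proof.** Membership follows from Theorem 1. For hardness, add to the construction $m-2$ agents that have one action and one observation each. The result is still a DEC-MDP, and hence also a DEC-POMDP. ∎

## 6 Discussion

Joint observability requires that the relative position of the two locations be recoverable from the agents' observations together. It does not require that either agent be told it. In our process the relative position is $u\oplus v$, and the two summands are bits of the locations, which the agents must be given in any case.

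The proof also shows that hardness needs very little from the dynamics. Apart from the unreachable states, every instance built in Section 5 uses the same uncontrolled 32-state chain and the same deterministic observations, with rewards in $\{0,-1\}$. The action sets do grow with the instance. A violated constraint may be detected with only exponentially small probability, so the argument does not establish hardness of approximation within a constant additive error.

Finally, Lemma 2 makes no use of the horizon. If the chain runs forever with a discount factor in $(0,1)$, then value 0 is attainable exactly when every $G_t$ has a consistent tiling. By König's lemma, this happens exactly when the whole quadrant has one, which is undecidable (Lewis & Papadimitriou, 1998, Section 5.6). Bernstein et al. (2002) deduced the undecidability of infinite-horizon DEC-MDPs from that of POMDPs. For the discounted threshold problem, the same 32 states give a direct proof.

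## Appendix A: Grids of Arbitrary Size

Let $n$ be arbitrary, let $Q=\{0,\dots,n-1\}^2$, and put $k=\lceil\log_2 n\rceil$. Write $n-1$ as $b_1\cdots b_k$ in binary, most significant bit first. We switch the tests off except at time $k$ and inside $Q$.

Add to the state a component $w=(t,c_1,c_2)$, with $t\in\{0,\dots,k\}$ and $c_1,c_2\in\{<,=,>\}$. Its initial value is $(0,=,=)$, and it is observed by agent 2, so joint observability is preserved. On a transition with $t<k$, each $c_j$ that is still "$=$" is replaced by the result of comparing the $j$th coordinate of $v'$ with $b_{t+1}$, and $t$ increases by one. Once $t=k$, the component stays fixed. The reward is that of Section 5.3.3 if $t=k$ and neither $c_j$ is "$>$", and is 0 otherwise. There are $288(k+1)>T$ states, so the construction is polynomial and needs no padding.

The component $w$ is a function of $v_1,\dots,v_t$ and does not affect the other components. Hence Lemma 1 and the description of policies by the maps $f_i^t$ remain valid. The tests now apply only at time $k$, to the pairs $p,q\in G_k$ with $q-p\in B$ and $q\in Q$. Since $p\le q$ coordinatewise, these are exactly the pairs $p,q\in Q$ with $q-p\in B$. By the argument of Lemma 2, a joint policy has value 0 if and only if $f_1^k$ and $f_2^k$ agree on $Q$ and form a consistent tiling there. Such a policy exists exactly when $Q$ has a consistent tiling.
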